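\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defin}{Definition}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}

\title{Free Deconvolution is Asymptotically Sufficient for Subcritical Gaussian Information-Plus-Noise and Sample Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free deconvolution estimates the moments of an unknown spectrum from those of an information-plus-noise or sample covariance matrix. We show that it loses no information when the noise is real or complex Gaussian, the dimension $n$ is comparable to the number of samples, and the spectrum is subcritical, meaning that it lies in a fixed interval which stays away from the region producing outliers. The $n$ observed eigenvalues, the first $C\log n$ deconvolved moments, and an explicit Gaussian vector whose mean consists of the unknown power sums, are then equivalent in the sense of Le Cam up to an error $n^{-\varepsilon}$. The equivalence is global, with no assumption on rank or smoothness. For information-plus-noise matrices it holds on every operator norm ball strictly below the Baik--Ben Arous--P\'ech\'e threshold, it fails on larger balls which cross the threshold, and the order $\log n$ of the Gaussian dimension cannot be reduced. We deduce a closed formula for the total variation distance between the eigenvalue laws of any two subcritical spectra.
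\end{abstract}

\section{Introduction}
Free deconvolution recovers the spectrum of a large matrix from a noisy version of it, and is used for this in signal processing and covariance estimation~\cite{RD2,ElK,RMSE}. In practice it is a computation with a few moments. The finer features of the observed eigenvalues, such as their spacings and the position of the largest one, are thrown away. This paper asks whether anything is lost by doing so. We consider the two models
\[
 \text{(I)}\quad W_n=\frac1N(R_n+\sigma X_n)(R_n+\sigma X_n)^*,
 \qquad\qquad
 \text{(C)}\quad W_n=\frac1N\Theta_n^{1/2}X_nX_n^*\Theta_n^{1/2}.
\]
Here $X_n$ is an $n\times N$ matrix of independent standard Gaussians, and $R_n$, $\Theta_n$ are deterministic. All matrices are real ($\beta=1$), or all are complex ($\beta=2$). We put $c=n/N$. In (I) the noise level $\sigma>0$ is known, $n\le N$, and the unknown is the empirical eigenvalue distribution $\nu$ of $\Gamma_n=\frac1NR_nR_n^*$. In (C), $\nu$ is the empirical eigenvalue distribution of $\Theta_n$. The joint law $P_\nu$ of the eigenvalues of $W_n$ depends on the unknown matrix only through $\nu$.

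Ryan and Debbah~\cite{RD} showed that the limit law $\nu_W$ found for (I) by Dozier and Silverstein~\cite{DS} satisfies
\begin{equation}\label{rd}
 \nu_W\boxbslash\mu_c=(\nu\boxbslash\mu_c)\boxplus\delta_{\sigma^2},
\end{equation}
where $\mu_c$ is the Marchenko--Pastur law and $\boxbslash$ is multiplicative free deconvolution (see also~\cite{BG}). For (C), where $\nu_W\boxbslash\mu_c=\nu$, they identified Girko's $G^2$-estimator~\cite{Girko} as a free deconvolution. If we replace $\nu_W$ by the eigenvalue distribution $\mu_{W_n}$ of $W_n$ and solve for the moments of $\nu$, we get the \emph{deconvolved moments} $\hat m_1,\hat m_2,\dots$.

To state the result, write
\[
 g_\nu(w)=\int\frac{d\nu(x)}{w-x},\qquad
 S_j(w,\tilde w)=\int\frac{x^j\,d\nu(x)}{(w-x)(\tilde w-x)},\qquad A=1+c\sigma^2g_\nu(w).
\]
With $S_j=S_j(w,\bar w)$, define
\[
\begin{array}{lll}
 \text{(I)}&\Phi(w)=wA^2+\sigma^2(1-c)A,&
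 Q(w)=\sigma^2\Big(cS_1+\sqrt{cS_0(1-c+c|w|^2S_0)}\Big),\\[2mm]
 \text{(C)}&\Phi(w)=w\big(1-c+cwg_\nu(w)\big),&Q(w)=cS_2 .
\end{array}
\]
The map $\Phi$ is the inverse of the subordination function of the model, and $\{Q<1\}$ is the range of that function. Fix an interval $K=[a,b]$, with $a=0$ in (I) and $a>0$ in (C), and a margin $d>0$. We call a probability measure $\nu$ on $K$ \emph{subcritical} if
\begin{equation}\label{sub}
 Q(w)\ge1+d\qquad\text{whenever }0<\dist(w,K)\le d .
\end{equation}
Let $\mathcal C_n$ be the set of subcritical empirical measures of $n$ points, repetitions allowed. Our main result is the following.

\begin{teo}\label{main}
Fix one of the two models, and fix $\sigma,K,d$ and $c_0>0$. There are $C_0,\varepsilon>0$ such that the following holds when $n$ is large, $c_0\le c\le1/c_0$, and $C_0\log n\le k\le n^{\varepsilon}$. The three experiments with parameter $\nu\in\mathcal C_n$ in which one observes
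\begin{enumerate}
\item all the eigenvalues of $W_n$,
\item the deconvolved moments $\hat m_1,\dots,\hat m_k$,
\item a Gaussian vector $(Z_1,\dots,Z_k)$ with $\E Z_j=n\int x^jd\nu(x)$ and with covariances $\Sigma_{jl}$ given by
\begin{equation}\label{cov}
 \sum_{j,l\ge1}\frac{\Sigma_{jl}}{jl}\,w^{-j}\tilde w^{-l}
 =-\frac2\beta\log\frac{\Phi(w)-\Phi(\tilde w)}{w-\tilde w},
\end{equation}
\end{enumerate}
are within Le Cam distance $n^{-\varepsilon}$ of each other.
\end{teo}

We first explain the conclusion. From $O(\log n)$ Gaussian numbers, and without knowing $\nu$, one can generate $n$ points whose joint law is within $n^{-\varepsilon}$ of $P_\nu$ in total variation, and conversely. So every decision problem about $\nu$ with loss in $[0,1]$ has the same minimax and Bayes risks in the three experiments, up to $n^{-\varepsilon}$. The minimax risks are unchanged if the whole data matrix is observed and the singular vectors of the signal are unknown. Indeed, multiplying the diagonal matrix of observed singular values by Haar matrices on both sides gives a mixture of data laws with the same $\nu$.

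The $Z_j$ are, up to the factors $-1/j$, the first Laurent coefficients of
\[
 \log\det(w-\Gamma_n)+\text{a centered Gaussian analytic function with covariance (\ref{cov})},
\]
with $\Theta_n$ in place of $\Gamma_n$ in (C). Inference on the spectrum is thus a problem of analytic continuation, from $\{Q<1\}$ to $K$, in Gaussian noise.

Next we explain the hypothesis. The real points of $\{Q<1\}$ are the locations at which an additional eigenvalue of the signal would produce an outlier~\cite{BBP,Cap}, and (\ref{sub}) keeps $K$ away from them. We check in section~\ref{prelim} that
\begin{equation}\label{Qlower}
 Q(w)\ge\sigma^2\sqrt c\int\frac{d\nu(x)}{|w-x|}\quad\text{in (I)},\qquad
 Q(w)\ge ca^2\int\frac{d\nu(x)}{|w-x|^2}\quad\text{in (C)}.
\end{equation}
This gives two kinds of examples, for suitable $d$.
\begin{enumerate}
\item Suppose that $b<\sigma^2\sqrt c$ in (I), or $b<a(1+\sqrt c)$ in (C), with a fixed margin. These are the Baik--Ben Arous--P\'ech\'e thresholds. Then \emph{every} spectrum in $K$ is subcritical.
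\item For arbitrary $K$, $\sigma$ and $c$, all spectra in a weak neighbourhood of the measures on $K$ with density at least a given positive constant are subcritical.
\end{enumerate}

Three other theorems should be pointed out. Theorem~\ref{tv} gives $\TV(P_\nu,P_{\nu'})$ in closed form, up to $O(n^{-\varepsilon})$, for all $\nu,\nu'\in\mathcal C_n$. Theorem~\ref{sharp} shows that in (I) neither the threshold in the first example, nor the order $\log n$ of the Gaussian dimension, can be improved. Theorem~\ref{forget} is the core of the proof. It says that a vanishing amount of extra noise erases everything about a typical spectrum except its low moments. It applies to (C) as well as (I) because of the observation behind (\ref{rd}), that added noise is only a shift in the deconvolved domain.

Parts of this picture have been seen before. Fixed linear statistics are asymptotically Gaussian in both models~\cite{BS,BNY}. Rao, Mingo, Speicher and Edelman~\cite{RMSE} proposed using the Gaussian limit of a few moments as a substitute for the likelihood, and theorem~\ref{main} shows that the substitute becomes exact when $C_0\log n$ moments are used. Error bounds for estimators based on deconvolution are in~\cite{ElK,KV,Dei}. On the side of optimality, the likelihood ratio of the eigenvalues is known for finite rank perturbations of white noise~\cite{OMH,JO}, and~\cite{CGKV} proves local asymptotic normality in a covariance model with a fixed number of distinct eigenvalues. Particular indistinguishable pairs of spectra have recently been built for neighbouring problems in sketching and quantum estimation~\cite{Yang,FOW}. We know of no earlier global equivalence theorem for these matrix models. The classical examples of such theorems are those of Brown and Low for regression~\cite{BL} and of Nussbaum for density estimation~\cite{Nus}.

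Among our tools, the coupling of two Dyson Brownian motions comes from~\cite{BEYY}, and following their difference along characteristics comes from~\cite{Bou}. The description of the subordination domain follows Biane~\cite{Bia}. Loop equations were combined with Stein's method in~\cite{LLW}.

Section~\ref{prelim} sets up the subordination domain, and section~\ref{impl} describes the deconvolved moments and their stability. Theorem~\ref{main} is proved in section~\ref{proof}, where we first deduce it from three theorems and then prove these. Section~\ref{distance} contains the total variation formula, and section~\ref{limits} the two counterexamples.

\section{Notation and preliminaries}\label{prelim}
Constants $C$ depend only on $\sigma,K,d,c_0$ and may change from line to line. Throughout, $n$ is large and $\nu\in\mathcal C_n$. We fix $\kappa>0$ small enough for lemmas~\ref{apriori} and~\ref{stab} and theorem~\ref{clt}. Unless stated otherwise $\log n\le k\le n^{\varepsilon_0}$, where $\varepsilon_0$ is chosen after $\kappa$ so that each quantity $k^Cn^{-\kappa}$ below is at most $n^{-\kappa/2}$. The trace $\Tr$ is not normalized.

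The \emph{deficiency} of an experiment $(P_\nu)$ with respect to $(P'_\nu)$ is $\inf_\Pi\sup_\nu\TV(P_\nu\Pi,P'_\nu)$, where $\Pi$ runs over Markov kernels. The Le Cam distance is the larger of the two deficiencies~\cite{LC}. We will use the standard bound
\begin{equation}\label{gausstv}
 \TV\big(N(y,\Sigma),N(y',\Sigma')\big)\le|\Sigma^{-1/2}(y-y')|+C\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_{HS}.
\end{equation}

\emph{The time parameter.} For $-t_0\le t\le0$, the model at time $t$ is obtained by replacing $\sigma^2$ by $\sigma^2+t$ in (I), and $\Theta_n$ by $\Theta_n+t$ in (C). In (C) we then translate the $w$-plane and the deconvolved moments back by $t$. Thus the unknown is still $\nu$, and $Q(w)=c\int(x+t)^2|w-x|^{-2}d\nu(x)$. The constant $t_0$ is so small that (\ref{sub}) holds at all these times with $1+d/2$ in place of $1+d$. Statements about a fixed time hold uniformly in $t$, and we write their proofs for $t=0$.

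Write $W_n=MM^*$, where $M=(R_n+\sigma X_n)/\sqrt N$ or $M=\Theta_n^{1/2}X_n/\sqrt N$. In both models, the law of $M$ evolves in $t$ by the addition of $N^{-1/2}$ times a matrix of independent standard Brownian motions.

\emph{The Dyson equation.} We may take $R_n$ and $\Theta_n$ diagonal and nonnegative. Put
\[
 H=\begin{pmatrix}0&M\\M^*&0\end{pmatrix}=H_0+V,\qquad H_0=\E H,\qquad \G(\zeta)=(\zeta-H)^{-1}.
\]
Let $E_1,E_2$ be the projections on the two blocks. Let $P=\sigma^2E_1$ in (I) and $P=\Theta_n\oplus0$ in (C), and put $\cS[Y]=N^{-1}\big(\Tr(E_2Y)P+\Tr(PY)E_2\big)$. For $\zeta\in\C^+$ the equation
\begin{equation}\label{mde}
 \cG^{-1}=\zeta-H_0-\cS[\cG]
\end{equation}
has exactly one solution with negative imaginary part. It is the matrix-valued Cauchy transform of the operator obtained from $H$ by replacing the entries of $X_n$ with free circular elements~\cite{HT,HRS}. We let $\nu_W$ be the distribution of $MM^*$ in this free model, and we write $z=\zeta^2$.

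In (I), (\ref{mde}) gives $\cG=(\omega_1E_1+\omega_2E_2-H_0)^{-1}$ with $\omega_1,\omega_2\in\C^+$, and we put $w=\omega_1\omega_2$. The diagonal blocks of $\cG$ are then $\omega_2(w-\Gamma_n)^{-1}$ and $\omega_1(w-\frac1NR_n^*R_n)^{-1}$. In (C), it gives $\cG=\frac w\zeta(w-\Theta_n)^{-1}\oplus\frac\zeta wI_N$ with $w/\zeta\in\C^+$. In both cases $w=w(z)\notin[0,\infty)$, and taking traces yields the known relations
\begin{equation}\label{subord}
 z=\Phi(w),\qquad g_{\nu_W}(z)=g_\nu(w)/A\ \text{ in (I)},\qquad zg_{\nu_W}(z)=wg_\nu(w)\ \text{ in (C)}.
\end{equation}

\emph{The subordination domain.} With $S_j=S_j(w,\tilde w)$, the divided differences of $g_\nu$, $wg_\nu$ and $wg_\nu^2$ are $-S_0$, $-S_1$ and $S_1^2-w\tilde wS_0^2$. Therefore
\begin{equation}\label{D}
 D(w,\tilde w):=\frac{\Phi(w)-\Phi(\tilde w)}{w-\tilde w}=
 \begin{cases}(1-c\sigma^2S_1)^2-c\sigma^4S_0(1-c+cw\tilde wS_0)&\text{in (I)},\\ 1-cS_2&\text{in (C)}.\end{cases}
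\end{equation}
In particular $D(w,\bar w)$ is positive where $Q<1$, and zero where $Q=1$.

The second bound in (\ref{Qlower}) is clear. For the first, the Cauchy--Schwarz inequality gives
\[
 \frac{Q(w)}{\sigma^2}\ge\int\frac{cx+\sqrt{c(1-c)|w-x|^2+c^2|w|^2}}{|w-x|^2}\,d\nu(x),
\]
and the numerator is at least $\sqrt{c(1-c)|w-x|^2+c^2(x+|w|)^2}\ge\sqrt c\,|w-x|$.

\begin{lem}\label{geom}
\begin{enumerate}
\item The set $\{Q=1\}$ is a Jordan curve surrounding $K$, with interior $\Lambda$ and exterior $\Omega=\{Q<1\}$. Let $\varphi:\Lambda\to\{|v|<1\}$ and $\psi:\{|v|>1\}\to\Omega$ be the conformal maps with $\varphi(a)=0$, $\varphi'(a)>0$ and $\psi(\infty)=\infty$, $\psi'(\infty)>0$. They extend analytically a distance $C^{-1}$ across the boundary, with uniform bounds there. Moreover $\psi$ is $C$-bi-Lipschitz, and $1-Q(w)\ge C^{-1}\min(1,\dist(w,\Lambda))$ on $\Omega$.
\item $\Phi$ maps $\Omega$ conformally onto the complement of an interval $\cI=[s_-^2,s_+^2]$, with inverse $w(z)$. If $c=1$ then $s_-=0$.
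\item $\nu_W$ is the sum of $(1-1/c)^+\delta_0$ and an absolutely continuous measure on $\cI$. The image of the latter under the square root has density at least $C^{-1}\sqrt{(s-s_-)(s_+-s)}$.
\end{enumerate}
\end{lem}

\begin{proof}
We first show that $\nabla Q\ne0$ on $\C\setminus K$, for every probability measure $\nu$ on $K$. In (C), differentiate in $\Im w$ off the real axis, and in $\Re w$ on it. In (I) we have $Q=\sigma^2\sqrt c/|w|$ if $\nu=\delta_0$. Otherwise the derivative in $\arg w$ is nonzero off the real axis. For $w>b$, $S_0$ has negative derivative while $S_1$ and $w^2S_0$ are nonincreasing. For $w=-y<0$,
\[
 \frac Q{\sigma^2}=c\int\frac{d\nu(x)}{x+y}+\frac{1-c}{y+\sqrt{y^2+(1-c)/(cS_0)}}
\]
has negative derivative in $y$.

Since $Q>1$ near $K$ and $Q\to0$ at infinity, $\{Q=1\}$ is a finite union of analytic Jordan curves. A curve not surrounding $K$, or two curves surrounding it, would enclose a critical point. So there is exactly one curve. Condition (\ref{sub}) is closed under weak limits, so the parameters $(\nu,c,t)$ range over a compact set. Hence $|\nabla Q|\ge C^{-1}$ on the curve, and $Q$ is uniformly real analytic near it. The curves thus form a compact family of analytic curves, and the first statement follows by Schwarz reflection.

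For $z\in\C^+$ we have $\Im z=D(w,\bar w)\Im w$, so $w(z)$ avoids $\R\cup\partial\Lambda$. Since $w(z)\sim z$ as $z\to i\infty$, it lies in $\Omega\cap\C^+$. Conversely $\Phi$ maps $\Omega\cap\C^+$ into $\C^+$, and $w\circ\Phi$ is the identity on an open subset of $\Omega\cap\C^+$, hence on all of it. So $\Phi$ maps this Jordan domain conformally onto $\C^+$, and maps the upper arc of $\partial\Lambda$ onto an interval $\cI$. Reflection in $\R$ shows that $\Phi:\Omega\to\C\setminus\cI$ is conformal.

By (\ref{subord}), $zg_{\nu_W}(z)$ is a polynomial in $w$ and $g_\nu(w)$. It is therefore continuous up to $\R$, and $-\Im(zg_{\nu_W})/\Im w$ equals
\[
 S_1(1-c\sigma^2S_1)+\sigma^2S_0(1-c+c|w|^2S_0)\quad\text{in (I)},\qquad S_1\quad\text{in (C)}.
\]
On $\partial\Lambda$ this is at least $C^{-1}$, because $c\sigma^2S_1\le Q=1$ in (I). So $\lambda\,d\nu_W(\lambda)$ has support $\cI\subset[0,\infty)$ and a density which is at least $C^{-1}\Im w(\lambda)$. By uniqueness of conformal maps,
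\begin{equation}\label{jouk}
 \Phi(\psi(v))=z_0+\psi'(\infty)(v+1/v),
\end{equation}
where $z_0$ is the midpoint of $\cI$. The bi-Lipschitz bound gives $\Im\psi(e^{i\vartheta})\ge C^{-1}\sin\vartheta$ for $0<\vartheta<\pi$. Hence the density in the variable $s=\sqrt\lambda$ is at least $C^{-1}s^{-1}\sqrt{(s^2-s_-^2)(s_+^2-s^2)}$, which implies the stated bound.

The mass of $\nu_W$ at $0$ is the value of $zg_{\nu_W}$ at a zero of $\Phi$. Each formula for $\Phi$ is a product of two factors, and by (\ref{subord}) their vanishing gives the values $0$ and $1-1/c$. The mass is also at least $(1-1/c)^+$ for reasons of rank, so it equals this number. Finally let $c=1$. In (C), $Q(0)=1$ and $\Phi(0)=0$. In (I), $\Phi=wA^2\le0$ at the negative point of $\partial\Lambda$. In both cases $s_-=0$.
\end{proof}

Let $\cL_k$ be the ellipse $\{\Phi(\psi(v)):|v|=1+1/k\}$. Its distance from $\cI$, and from $\cL_{2k}$, is at least $C^{-1}k^{-2}$. By (\ref{jouk}) and the bi-Lipschitz bound,
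\begin{equation}\label{Dlower}
 (Ck)^{-1}\le|D(w,\tilde w)|\le C\qquad\text{for $w,\tilde w$ on or outside $w(\cL_k)$.}
\end{equation}

\emph{Rigidity.} Let $m=\min(n,N)$, and define $\gamma_i\in[s_-,s_+]$ by $n\nu_W((\gamma_i^2,\infty))=i$ for $1\le i\le m$. We write $\gamma_i(t)$ at time $t$.

\begin{defin}
A vector $s_1\ge\dots\ge s_m$ is \emph{$\rho$-rigid} for $\nu$ if $\max_i|s_i-\gamma_i|\le\rho n^{-\kappa}$.
\end{defin}

We use two results of Bandeira, Boedihardjo and van Handel~\cite[section 2]{BBvH}. Let $Y=Y_0+\sum g_iY_i$ be a self-adjoint $l\times l$ matrix with independent standard real Gaussians $g_i$, and let $Y_{\rm free}$ be obtained by replacing the $g_i$ with free semicircular elements. Put $\mathsf s^2=\|\sum Y_i^2\|$, and let $\mathsf v^2$ be the norm of the covariance matrix of the entries of $Y$.
\begin{enumerate}
\item For $\zeta\in\C^+$, the expectation $\E(\zeta-Y)^{-1}$ is within $\mathsf v^2\mathsf s^2(\Im\zeta)^{-5}$ in operator norm of the matrix-valued Cauchy transform of $Y_{\rm free}$.
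\item For $y\ge0$, with probability at least $1-e^{-y^2}$, the spectrum of $Y$ lies within distance $C(\sqrt{\mathsf v\mathsf s}(\log l)^{3/4}+\mathsf vy)$ of that of $Y_{\rm free}$.
\end{enumerate}

\begin{lem}\label{apriori}
For deterministic matrices $Y$, for $0<\eta\le\min(1,|\Im\zeta|)$, and for $h$ supported in a fixed bounded interval,
\begin{equation}\label{global}
 \big\|\Tr Y(\G(\zeta)-\cG(\zeta))\big\|_{L^2}\le C\|Y\|\eta^{-5},\qquad
 \E\Big|\Tr h(W_n)-n\int h\,d\nu_W\Big|\le C\|h\|_{C^7}.
\end{equation}
The singular values of $M$ are $1$-rigid with probability at least $1-n^{-10}$.
\end{lem}

\begin{proof}
If $\beta=2$ let $H'=H$. If $\beta=1$, obtain $H'$ by replacing the diagonal entries of $X_n$ with independent complex Gaussians. The covariance map of $H'$ agrees with $\cS$ on matrices whose off-diagonal blocks are diagonal, such as $\cG$. By uniqueness for the Dyson equation of $H'$, the Cauchy transform of $H'_{\rm free}$ is $\cG$. We have $\mathsf s\le C$ and $\mathsf v^2\le C/n$.

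Each of $H,H'$ is a common matrix plus an independent centered matrix whose squared Hilbert--Schmidt norm has mean at most $C$. A second order resolvent expansion shows that the means of $\Tr Y\G$ for $H$ and $H'$ differ by at most $C\|Y\|\eta^{-3}$. The Poincar\'e inequality bounds the variance by $C\|Y\|^2\eta^{-4}$. This gives the first bound, and the Helffer--Sj\"ostrand formula gives the second.

Apply the result on spectra to the Hermitization of $(M\ \ I_n)$, or of $(M^*\ \ I_N)$ if $n>N$, with the same modification of the diagonal. The modification has norm at most $n^{-1/3}$ with probability $1-n^{-20}$. The singular values of the augmented matrix are $\sqrt{1+s_i^2}\ge1$, and the nonzero free spectrum is $\pm\sqrt{1+\cI}$. So all $s_i^2$ are within $n^{-1/5}$ of $\cI$ with probability $1-n^{-19}$.

Finally, $\Tr h(W_n)$ is a $C\|h'\|_\infty$-Lipschitz function of $X_n$. Apply Gaussian concentration and (\ref{global}) to a grid of smoothed step functions. This shows that the L\'evy distance between $\mu_{W_n}$ and $\nu_W$ is at most $n^{-1/10}$ with probability $1-n^{-19}$. The quantile function of the continuous part of $\nu_W$ is uniformly H\"older continuous by lemma~\ref{geom}, and rigidity follows.
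\end{proof}

\subsection{Implementation and stability of free deconvolution}\label{impl}
Let $\mu$ be a compactly supported probability measure, and write $g=g_\mu(z)$. Solving (\ref{subord}) for $w$ and $g_\nu(w)$ gives
\begin{equation}\label{dec}
\begin{array}{lll}
 \text{(I)}&w_\mu=z(1-c\sigma^2g)^2-\sigma^2(1-c)(1-c\sigma^2g),&\hat g=g/(1-c\sigma^2g),\\[1mm]
 \text{(C)}&w_\mu=z/(1-c+czg),&\hat g=g(1-c+czg).
\end{array}
\end{equation}
The deconvolved moments of $\mu$ are defined by the expansion $\hat g=\sum_{j\ge0}\hat m_jw_\mu^{-j-1}$ at infinity. Each $\hat m_j$ is a polynomial in the first $j$ moments of $\mu$, and for $\mu=\nu_W$ we recover the moments of $\nu$. In (C), $-\hat g$ is the $G^2$-estimator.

Let $V_k$ be the space of real polynomials of degree at most $k$ without constant term. We identify a vector $Z\in\R^k$ with the linear functional $x^j\mapsto Z_j$ on $V_k$, and we write $n\nu$ for $p\mapsto n\int p\,d\nu$. Real noise causes the bias
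\begin{equation}\label{bias}
 \alpha(p)=\Big(\frac1\beta-\frac12\Big)\frac1{2\pi i}\oint p(w)\frac{\Phi''(w)}{\Phi'(w)}\,dw
 =-\Big(\frac1\beta-\frac12\Big)\frac1{2\pi i}\oint p(w(z))\frac{w''(z)}{w'(z)}\,dz ,
\end{equation}
the integrals being over large circles. Its coordinate $\alpha_j$ is a polynomial in the first $j$ moments of $\nu$. We work with the statistic
\[
 T(\mu)=\big(n\hat m_j-\alpha_j(\hat m_1,\dots,\hat m_j)\big)_{j\le k},\qquad\text{so that}\quad T(\nu_W)=n\nu-\alpha.
\]
The covariance (\ref{cov}) is the bilinear form
\begin{equation}\label{covform}
 \Sigma(p,q)=-\frac2\beta\,\frac1{(2\pi i)^2}\oint\!\!\oint p'(w)q'(\tilde w)\log D(w,\tilde w)\,dw\,d\tilde w .
\end{equation}
We write $\|p\|_\nu^2=\Sigma(p,p)$, and we use the same symbol for the dual norm on $\R^k$. Let $f_p$ be the polynomial part at infinity of $p(w(z))$. Then $p$ is the polynomial part of $f_p(\Phi(w))$, so $p\mapsto f_p$ is a degree preserving bijection. Additive constants in $p$ and $f_p$ will play no role.

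\begin{lem}\label{norms}
For real polynomials $p,q$,
\begin{equation}\label{single}
 \Sigma(p,q)=\frac2\beta\,\frac1{2\pi i}\oint_{\partial\Lambda}p'(w)f_q(\Phi(w))\,dw .
\end{equation}
For every $k\ge2$, the quantities $\|p\|_\nu$, $\sup_\Lambda|p'|$ and $\operatorname{osc}_{\cI}f_p$ are comparable on $V_k$ up to factors $k^C$. In particular $\Sigma$ is positive definite.
\end{lem}

\begin{proof}
In (\ref{covform}), put the $\tilde w$-contour outside the $w$-contour and integrate by parts:
\[
 -\frac1{2\pi i}\oint q'(\tilde w)\log D\,d\tilde w
 =\frac1{2\pi i}\oint q(\tilde w)\Big(\frac{\Phi'(\tilde w)}{\Phi(\tilde w)-\Phi(w)}-\frac1{\tilde w-w}\Big)d\tilde w=f_q(\Phi(w))-q(w).
\]
This gives (\ref{single}).

Write $f_p\circ\Phi=p+h$, where $h$ is analytic on $\Omega$ and vanishes at infinity. On $\partial\Lambda$ the function $p+h$ is real. So the integral in (\ref{single}) for $q=p$ equals both $\oint(\bar p+\bar h)\,dp$ and $-\oint(\bar p+\bar h)\,dh$. We average these, divide by $2\pi i$ and take real parts. The mixed terms cancel, and Green's formula gives
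\[
 \|p\|_\nu^2=\frac1{\beta\pi}\Big(\int_\Lambda|p'|^2+\int_\Omega|h'|^2\Big),
\]
with integrals over area. By the Bernstein--Walsh inequality, the maximum of a polynomial of degree at most $k$ grows by a bounded factor from $\Lambda$ to its $C/k$-neighbourhood, and from $\cI$ to $\cL_k$. Cauchy's estimate then gives $\sup_\Lambda|p''|\le Ck\sup_\Lambda|p'|$. Hence $\|p\|_\nu\ge(Ck)^{-1}\sup_\Lambda|p'|$. The reverse bound follows from (\ref{covform}) on $w(\cL_k)$ and (\ref{Dlower}). To compare with $f_p$, write $f_p$ as the Cauchy integral of $p\circ w$ over $\cL_k$, and $p$ as the Cauchy integral of $f_p\circ\Phi$ over $w(\cL_k)$.
\end{proof}

In the monomial basis deconvolution is exponentially ill-conditioned. In the norm $\|\cdot\|_\nu$ it is almost linear.

\begin{lem}\label{linear}
Let each of $\mu,\mu'$ be either $\nu_W$, or the eigenvalue distribution of $MM^*$ for an $n\times N$ matrix $M$ with $2$-rigid singular values. Put $Y(p)=n\int f_p\,d(\mu'-\mu)$. Then $\|\alpha\|_\nu\le k^C$ and
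\[
 \|T(\mu')-T(\mu)-Y\|_\nu\le k^Cn^{-\kappa}(1+\|Y\|_\nu).
\]
\end{lem}

\begin{proof}
Let $w^\theta(z)$ and $\hat g^\theta(z)$ be given by (\ref{dec}) for $\mu^\theta=(1-\theta)\mu+\theta\mu'$. The map $(z,g)\mapsto(w_\mu,\hat g)$ has Jacobian $1$ in both models. Integrating by parts on a large circle, we get
\[
 \frac d{d\theta}\oint p(w^\theta)\,\hat g^\theta\,dw^\theta
 =\oint p(w^\theta)\big(\partial_\theta\hat g^\theta\,\partial_zw^\theta-\partial_z\hat g^\theta\,\partial_\theta w^\theta\big)dz
 =\oint p(w^\theta)(g_{\mu'}-g_\mu)\,dz .
\]
So the deconvolved moments of $\mu'$ and $\mu$, applied to $p$, differ by exactly $\int f\,d(\mu'-\mu)$, where $f$ is the polynomial part of $\int_0^1p(w^\theta(z))\,d\theta$.

The function $e=g_{\mu^\theta}-g_{\nu_W}$ is analytic outside $\cL_{2k}$, since the atoms at $0$ cancel. By rigidity $|e|\le k^Cn^{-\kappa}(1+|z|)^{-2}$ there. With $w=w(z)$, (\ref{dec}) reads
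\[
 w^\theta=w-c\sigma^2e\,\big(2wA+\sigma^2(1-c)\big)+c^2\sigma^4ze^2\quad\text{in (I)},\qquad
 w^\theta=\frac w{1+cwe}\quad\text{in (C)}.
\]
Thus $w^\theta-w$ and its first two derivatives are analytic and at most $k^Cn^{-\kappa}$ on and outside $\cL_k$. Cauchy's formula on $\cL_k$ gives $\sup_{\cI}|f-f_p|\le k^Cn^{-\kappa}\|p\|_\nu$. By lemma~\ref{norms}, $f-f_p=f_q$ with $\|q\|_\nu\le k^Cn^{-\kappa}\|p\|_\nu$. This accounts for the term containing $\|Y\|_\nu$.

Since $|w'|=1/|\Phi'|\ge C^{-1}$, the last integral in (\ref{bias}) can be moved to $\cL_k$, for $w$ as well as for $w^\theta$. It follows that $\|\alpha\|_\nu\le k^C$, and that the bias corrections of $\mu$ and $\mu'$ are within $k^Cn^{-\kappa}$ of $\alpha$.
\end{proof}

The covariance depends on the unknown $\nu$, but it can be estimated.

\begin{defin}
A measure $\nu\in\mathcal C_n$ is a \emph{pilot} for $Z\in\R^k$, at a given time, if $\|Z-n\nu\|_\nu<2k$.
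\end{defin}

For each $\nu$ this is an open condition on $Z$. Countably many of these open sets cover their union, so a pilot can be chosen measurably whenever there is one. All choices below are made measurable in this way. If $Z\sim N(n\nu,\Sigma)$, then $\|Z-n\nu\|_\nu<k$ with probability at least $1-n^{-10}$.

\begin{lem}\label{stab}
Let $\nu,\nu'$ be pilots for the same vector at some time. Then $|\gamma^\nu_i(t)-\gamma^{\nu'}_i(t)|\le n^{-\kappa}$ for all $i$ and $t$. Moreover, for $|t-t'|\le k^{-2}$ and $p\in V_k$,
\[
 |\Sigma_{\nu',t'}(p,p)-\Sigma_{\nu,t}(p,p)|\le k^C\big(n^{-\kappa}+|t-t'|\big)\Sigma_{\nu,t}(p,p).
\]
\end{lem}

\begin{proof}
Lemma~\ref{norms} gives $|\int x^jd(\nu-\nu')|\le C^jn^{-1/2}$ for $j\le\log n$. Let $h$ be analytic and bounded by $1$ within distance $d/2$ of $K$. Its Chebyshev series on $K$, cut off at degree $l$, has error at most $Ce^{-l/C}$ and monomial coefficients at most $C^l$. Taking $l$ a small multiple of $\log n$ gives
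\[
 \Big|\int h\,d(\nu-\nu')\Big|\le\theta:=n^{-1/C}.
\]
By (\ref{D}), the functions $D$ of $(\nu,t)$ and $(\nu',t')$ therefore differ by at most $C(\theta+|t-t'|)$ when both arguments are at distance at least $d$ from $K$. The covariance bound now follows from (\ref{Dlower}), from (\ref{covform}) on $w(\cL_k)$, and from lemma~\ref{norms}.

Next take $t'=t$, $|z|\le C$, $\Im z=\theta^{1/4}$ and $w=w_\nu(z)$. By lemma~\ref{geom} we have $1-Q_\nu(w)\ge C^{-1}\theta^{1/4}$, so that $Q_{\nu'}(w)<1$. The point $z'=\Phi_{\nu'}(w)$ is $z+O(\theta)$, and (\ref{subord}) gives $z'g_{\nu'_W}(z')=zg_{\nu_W}(z)+O(\theta)$. Hence $|g_{\nu'_W}(z)-g_{\nu_W}(z)|\le C\theta^{1/2}$. The L\'evy distance between $\nu_W$ and $\nu'_W$ is thus at most a positive power of $\theta$. By the H\"older continuity of the quantile functions, so is $\max_i|\gamma_i^\nu-\gamma_i^{\nu'}|$.
\end{proof}

\section{Proof of theorem~\ref{main}}\label{proof}
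We first state three theorems and show how they combine. Their proofs follow in separate subsections. Let $\mathcal E$ and $\mathcal M_k$ be the first two experiments of theorem~\ref{main}, and let $\cN_{t,k}$ be the Gaussian experiment $N(n\nu,\Sigma_{\nu,t})$ on $\R^k$. We write $\succeq$ when the deficiency is at most a fixed negative power of $n$. The plan is to close the cycle
\begin{equation}\label{cycle}
 \mathcal E\succeq\mathcal M_k\succeq\cN_{0,k}\succeq\cN_{0,k_0}\succeq\cN_{-\tau,k_1}\succeq\mathcal E ,
\end{equation}
where
\[
 k_0=\lceil C_0\log n\rceil,\qquad \tau=n^{-\varepsilon_1},\qquad k_1=\lceil\tau^{-15}\rceil,
\]
$C_0$ is large, and $\varepsilon_1$ is small compared with $\varepsilon_0$ and $\kappa$. The first and third steps are trivial. The second needs a central limit theorem in growing dimension.

\begin{teo}\label{clt}
At any time $t$, the vector $T=T(\mu_{W_n})\in\R^k$ can be coupled with $Z\sim N(n\nu,\Sigma_{\nu,t})$ so that $\|T-Z\|_\nu<k^Cn^{-\kappa}$ with probability at least $1-Cn^{-\kappa}$.
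\end{teo}

The fourth step says that, in the Gaussian experiment, one may lower the noise slightly and add many coordinates at no cost.

\begin{teo}\label{gauss}
If $C_0$ is large enough, then $\cN_{0,k_0}\succeq\cN_{-\tau,k_1}$.
\end{teo}

In the last step the noise is put back, and this creates the fine structure of the eigenvalues. For a vector $x$ with distinct positive decreasing coordinates, let $x(t)$, $-\tau\le t\le0$, be the singular values of $\operatorname{diag}(x)+N^{-1/2}B(t+\tau)$. Here $B$ is an $n\times N$ matrix Brownian motion. Let $\Pi(x,\cdot)$ be the law of $x(0)$. We call $x$ \emph{$\rho$-regular} for $\nu$ if it is $\rho$-rigid at time $-\tau$ and
\[
 \int_{-\tau}^0\mathbb P\big(x(t)\text{ is not $\rho$-rigid at time }t\big)\,dt\le n^{-3}.
\]

\begin{teo}\label{forget}
Let $x,y$ be $2$-regular for $\nu$, and let $\cI$ be the interval of lemma~\ref{geom} at time $-\tau$. Assume that
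\begin{equation}\label{match}
 \Big|\sum_if(x_i^2)-\sum_if(y_i^2)\Big|\le n^{-\kappa/2}\sup_{\cI}|f|
\end{equation}
for all real polynomials $f$ of degree at most $k_1$. Then $\TV(\Pi(x,\cdot),\Pi(y,\cdot))\le n^{-\kappa/4}$.
\end{teo}

We now complete (\ref{cycle}).

\emph{The step $\mathcal M_k\succeq\cN_{0,k}$.} Compute $T$, choose a pilot $\nu'$ for it, and output a sample from $N(T,\theta^2\Sigma_{\nu'})$, where $\theta=n^{-\kappa/4}$. Take the coupling of theorem~\ref{clt}. Outside an event of probability $Cn^{-\kappa}$, the true $\nu$ is also a pilot for $T$. By lemma~\ref{stab} and (\ref{gausstv}), $N(T,\theta^2\Sigma_{\nu'})$ is then within $Cn^{-\kappa/4}$ of $N(Z,\theta^2\Sigma_\nu)$. Averaging the latter over $Z$ gives $N(n\nu,(1+\theta^2)\Sigma_\nu)$, which is within $C\sqrt k\,\theta^2$ of the target.

\emph{The step $\cN_{-\tau,k_1}\succeq\mathcal E$.} Here $T$ and the norms are taken at time $-\tau$ with $k=k_1$, and we regard $T$ as a function of the singular values. Given $Z$, choose a pair $(\nu',y)$ such that
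\[
 \nu'\text{ is a pilot for }Z,\qquad y\text{ is $1$-regular for }\nu',\qquad\|Z-T(y)\|_{\nu'}<k^Cn^{-\kappa},
\]
with the constant $C$ of theorem~\ref{clt}. Output a sample from $\Pi(y,\cdot)$. The output is arbitrary if there is no such pair. This kernel does not depend on $\nu$.

Let $\nu$ be the true parameter, and let $x$ be the singular values of $M$ at time $-\tau$, coupled with $Z$ as in theorem~\ref{clt}. By lemma~\ref{apriori} and Markov's inequality, $x$ is $1$-regular for $\nu$ with probability at least $1-n^{-6}$. So outside an event of probability $Cn^{-\kappa}$ the pair $(\nu,x)$ satisfies the three conditions, and some pair $(\nu',y)$ is chosen.

By lemma~\ref{stab}, $y$ is then $2$-regular for $\nu$, and the norms of $\nu$ and $\nu'$ agree within a factor $2$. Hence $\|T(x)-T(y)\|_\nu\le k^Cn^{-\kappa}$. Apply lemma~\ref{linear} to $x$ and $y$, and absorb the error term containing $\|Y\|_\nu$. This gives $\|Y\|_\nu\le k^Cn^{-\kappa}$, which implies (\ref{match}) by lemma~\ref{norms}. By theorem~\ref{forget}, $\Pi(y,\cdot)$ is within $n^{-\kappa/4}$ of $\Pi(x,\cdot)$. The average of $\Pi(x,\cdot)$ over $x$ is exactly the law of the singular values of $M$ at time $0$.

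This closes the cycle. Deficiencies satisfy the triangle inequality, so theorem~\ref{main} follows with a small enough $\varepsilon$.

\subsection{The proof of theorem~\ref{clt}}
Put $\xi(z)=\Tr(z-W_n)^{-1}-ng_{\nu_W}(z)$, and let $Y$ be as in lemma~\ref{linear} with $\mu=\nu_W$ and $\mu'=\mu_{W_n}$. When the singular values are rigid,
\[
 Y(p)=\frac1{2\pi i}\oint_{\cL_k}p(w(z))\,\xi(z)\,dz .
\]
Let $p_1,\dots,p_k$ be a $\Sigma$-orthonormal basis, with additive constants chosen so that $|p_j\circ w|\le k^C$ on $\cL_k$. Let $\eta$ be a small negative power of $n$, to be chosen. Let $\pi_j$ be the complex measure $\frac1{2\pi i}p_j(w(z))\,dz$ restricted to $\{z\in\cL_k:|\Im z|\ge\eta\}$, and put
\[
 \Xi_j=\int\xi\,d\pi_j-\alpha(p_j).
\]
These variables are real. The omitted arcs have length at most $k^C\eta$. On the rigid event and for $z\in\cL_k$, $\xi(z)$ equals the centered linear statistic of a function with $C^7$-norm at most $k^C$. So (\ref{global}) gives
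\begin{equation}\label{arcs}
 \E\,1_{\rm rigid}\,|Y(p_j)-\alpha(p_j)-\Xi_j|\le k^C\eta .
\end{equation}
We will prove an approximate Stein identity for $\Xi$. For $z$ in the support of $\pi_j$, the square root $\zeta\in\C^+$ has $\Im\zeta\ge\eta/C$. Primes on $\cG$ denote $\partial_\zeta$, and a tilde denotes evaluation at a second such point.

\emph{The loop equation.} Let $\Delta=\G-\cG$ and $U=(1-\cS[\cG'])\cG$. By (\ref{mde}),
\[
 \Delta=\cG(V-\cS[\cG])\G,\qquad \cG U=-\cG'.
\]
Multiply the first identity by $1-\cS[\cG']$ and take the trace. Since $\Tr U\cS[\Delta]\cG=-\Tr\cS[\cG']\Delta$, we obtain
\begin{equation}\label{loop}
 2\zeta\,\xi(z)=\Tr\Delta=\Tr U(V-\cS[\G])\G+\Tr U\cS[\Delta]\Delta .
\end{equation}
The last term is $1/N$ times a sum of two products of traces of the kind bounded in (\ref{global}). Its $L^1$-norm is thus at most $\eta^{-C}/n$.

Put $\mathcal T[F]=PFE_2+E_2FP$. For a deterministic matrix $F$, symmetric if $\beta=1$,
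\[
 \E[VFV]=\cS[F]+\Big(\frac2\beta-1\Big)\frac{\mathcal T[F]}N,\qquad \E[V\Tr(FV)]=\frac2\beta\,\frac{\mathcal T[F]}N .
\]
Also $d\G=\G\,dH\,\G$ and $d\xi(\tilde z)=-\partial_{\tilde z}\Tr(\tilde\G\,dH)$. Let $h=h(\Xi)$ with $|h|\le1$ and $|\nabla h|\le1$. Gaussian integration by parts gives
\begin{equation}\label{ibp}
 \E\big[h\Tr U(V-\cS[\G])\G\big]=\Big(\frac2\beta-1\Big)\E[h\,J(\zeta,\zeta)]
 -\frac2\beta\sum_l\int\E\big[\partial_lh\;\partial_{\tilde z}J(\zeta,\tilde\zeta)\big]d\pi_l(\tilde z),
\end{equation}
where $J(\zeta,\tilde\zeta)=N^{-1}\Tr U\mathcal T[\tilde\G]\G$. We claim that
\begin{equation}\label{J}
 \big\|J(\zeta,\tilde\zeta)-\partial_\zeta\log D(w,\tilde w)\big\|_{L^2}\le\eta^{-C}/n .
\end{equation}
In each model we write $J$ in terms of divided differences of a single resolvent, traced against a deterministic matrix. By (\ref{global}) and Cauchy's estimate, we may then replace $\G$ by $\cG$ at the cost of this error.

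\emph{Model (C).} Here $U$ is the logarithmic derivative of $\cG^{-1}$. It is block diagonal with a scalar second block, and its first block plus this scalar is $(\partial_\zeta w)(w-\Theta_n)^{-1}$. Hence
\[
 J=\frac{\partial_\zeta w}N\Tr\Big[\frac{\Theta_n}{w-\Theta_n}\cdot\frac{W_n}{(z-W_n)(\tilde z-W_n)}\Big].
\]
The second factor is minus the divided difference of $z(z-W_n)^{-1}=\zeta\G_{11}$, and we replace this matrix by $w(w-\Theta_n)^{-1}$. The result is
\[
 \frac{\partial_\zeta w}{D(w,\tilde w)}\,c\int\frac{x^2\,d\nu(x)}{(w-x)^2(\tilde w-x)}=\partial_\zeta\log D(w,\tilde w).
\]

\emph{Model (I).} Here $\mathcal T[\tilde\G]=\frac{\sigma^2}2(\G(\tilde\zeta)+\G(-\tilde\zeta))$. Define the symmetric $2\times2$ matrix
\[
 \mathbf A=\begin{pmatrix}0&1\\1&0\end{pmatrix}-\Big(\frac{\sigma^2}N\Tr E_i\cG E_j\tilde\cG\Big)_{i,j}
 =\begin{pmatrix}-c\sigma^2\omega_2\tilde\omega_2S_0&1-c\sigma^2S_1\\ 1-c\sigma^2S_1&-\sigma^2\omega_1\tilde\omega_1\big(cS_0+\frac{1-c}{w\tilde w}\big)\end{pmatrix},
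\]
where $S_j=S_j(w,\tilde w)$. By (\ref{D}), $\det\mathbf A=-D(w,\tilde w)\ne0$. We have
\[
 \tilde\cG-\cG=\sum_j(\omega_j-\tilde\omega_j)\tilde\cG E_j\cG ,
\]
and (\ref{mde}) gives $\mathbf A(\omega-\tilde\omega)=(\zeta-\tilde\zeta)\mathbf 1$, with $\mathbf 1=(1,1)^T$. Replace $\tilde\G\G$ by $(\tilde\cG-\cG)/(\zeta-\tilde\zeta)$ and use $\cG U=-\cG'$. Then $\frac{\sigma^2}N\Tr U\tilde\G\G$ becomes $\mathbf 1^T(\partial_\zeta\mathbf A)\mathbf A^{-1}\mathbf 1$.

Changing $\tilde\zeta$ to $-\tilde\zeta$ changes the sign of $\tilde\omega$, and so of the diagonal of $\mathbf A$. This has the effect of replacing $\mathbf 1$ by $(1,-1)^T$. The average of the two expressions is $\Tr(\partial_\zeta\mathbf A)\mathbf A^{-1}=\partial_\zeta\log D$. This proves (\ref{J}).

\emph{Conclusion.} By Cauchy's estimate, (\ref{J}) may be differentiated in $\tilde z$. Also $D$ is symmetric with $D(w,w)=\Phi'(w)$. So (\ref{loop}) and (\ref{ibp}) give
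\[
 \E[\xi(z)h]=\Big(\frac1\beta-\frac12\Big)\partial_z\log\Phi'(w)\;\E h
 -\frac2\beta\sum_l\E[\partial_lh]\int\partial_z\partial_{\tilde z}\log D\;d\pi_l(\tilde z)+O\Big(\frac{k^C}{n\eta^C}\Big).
\]
Integrate against $\pi_j$. Both kernels are at most $k^C$ on all of $\cL_k$, by (\ref{Dlower}), so the omitted arcs may be restored at a cost $k^C\eta$. By (\ref{bias}), (\ref{covform}) and orthonormality,
\[
 \big|\E[\Xi_jh(\Xi)-\partial_jh(\Xi)]\big|\le k^C\big(\eta+n^{-1}\eta^{-C}\big).
\]
For a smooth $1$-Lipschitz test function, the solution of the Stein equation for $N(0,I_k)$ has gradient and Hessian of norm at most $1$~\cite{Mec}. Take its partial derivatives as $h$, and choose $\eta=n^{-1/C}$. Then $\Xi$ is within Wasserstein distance $k^Cn^{-2\kappa}$ of $N(0,I_k)$, provided $\kappa$ is small.

By (\ref{arcs}) and Markov's inequality, there is a coupling in which $\|Y-\alpha-(Z-n\nu)\|_\nu\le k^Cn^{-\kappa}$ and $\|Y\|_\nu\le k^C$ with probability $1-Cn^{-\kappa}$. Lemma~\ref{linear} finishes the proof.

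\subsection{The proof of theorem~\ref{gauss}}
We need to know that every possible shift of the mean is carried by the first $k_0$ coordinates. This is where the analyticity of $\partial\Lambda$ matters. For a probability measure $\nu'$ on $K$, put $\delta=n(\nu'-\nu)$ and
\begin{equation}\label{dist}
 \cD(\nu,\nu')^2=\frac\beta2\iint\log\frac{x-y}{(\varphi(x)-\varphi(y))(1-\varphi(x)\varphi(y))}\,d\delta(x)\,d\delta(y).
\end{equation}
Here $\varphi$ is the conformal map of lemma~\ref{geom} for $\nu$, and the integrand is extended to the diagonal by continuity.

\begin{lem}\label{score}
The right hand side of (\ref{dist}) is nonnegative. If $C_0$ is large, there is $q\in V_{k_0}$ such that
\[
 |\delta(p)-\Sigma(p,q)|\le n^{-5}\|p\|_\nu\quad\text{for all }p\in V_n,\qquad|\delta(q)-\cD(\nu,\nu')^2|\le n^{-5}.
\]
\end{lem}

\begin{proof}
For $w\in\partial\Lambda$ put
\[
 F(w)=-\frac\beta2\int\Big[\log\big(1-\varphi(x)\varphi(w)\big)+\log\Big(1-\frac{\varphi(x)}{\varphi(w)}\Big)\Big]d\delta(x).
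\]
Integration by parts and the argument principle give, for every polynomial $p$,
\begin{equation}\label{riesz}
 \frac2\beta\,\frac1{2\pi i}\oint_{\partial\Lambda}p'F\,dw=\int\big(p(x)-p(a)\big)d\delta(x)=\delta(p).
\end{equation}
Next, write
\[
 \log\Big(1-\frac{\varphi(x)}{\varphi(w)}\Big)=\log\frac{\varphi(w)-\varphi(x)}{w-x}-\log\frac{\varphi(w)}{w-a}+\log\frac{w-x}{w-a}.
\]
The first term is analytic in $\Lambda$, and the second does not depend on $x$. The third is analytic in $\Omega$ and vanishes at infinity. So the Cauchy integral $F_+$ of $F$ inside $\Lambda$ satisfies $\delta(F_+)=\cD^2$.

The function $F(\psi(e^{i\vartheta}))$ is real and even in $\vartheta$. We have $|\varphi|\le1-C^{-1}$ on $K$, so by lemma~\ref{geom} this function extends analytically to a strip of width $C^{-1}$, with bound $Cn$. Cut off its cosine series at degree $l$. By (\ref{jouk}) we get a polynomial $f_q$ of degree at most $l$ with
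\[
 |F-f_q\circ\Phi|\le Cne^{-l/C}\quad\text{on }\partial\Lambda .
\]
Comparing (\ref{single}) with (\ref{riesz}) gives $|\delta(p)-\Sigma(p,q)|\le Cne^{-l/C}\sup_\Lambda|p'|$. The Cauchy integral of $f_q\circ\Phi$ is $q$, so also $|\delta(q)-\cD^2|\le Cn^2e^{-l/C}$. By lemma~\ref{norms}, the choice $l=k_0$ gives the two bounds. Taking $p=q$ and letting $l\to\infty$ gives $\cD^2\ge0$.
\end{proof}

By lemma~\ref{stab} with $\nu'=\nu$ and by (\ref{gausstv}), the laws in $\cN_{0,k_0}$ and $\cN_{-\tau,k_0}$ are within $k_0^C\tau$ of each other for every $\nu$. It remains to extend a vector $Z\in\R^{k_0}$ to $\R^{k_1}$, at time $-\tau$. Choose a pilot $\nu'$ for $Z$, and draw the missing coordinates from their conditional law given $Z$ under $N(n\nu',\Sigma_{\nu'})$.

With probability $1-n^{-10}$ the true $\nu$ is also a pilot. In that case we compare the two conditional laws. Let $V^\perp$ be the $\Sigma_\nu$-orthogonal complement of $V_{k_0}$ in $V_{k_1}$. An extension of $Z$ is determined by its values on $V^\perp$. Let $p^\circ$ be the $\Sigma_{\nu'}$-orthogonal projection of $p\in V^\perp$ on $V_{k_0}$. Lemma~\ref{stab} gives $\|p^\circ\|_\nu\le k_1^Cn^{-\kappa}\|p\|_\nu$, since its proof uses only the first $\log n$ coordinates of the common vector.

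Under $\nu$, the value at $p$ has conditional mean $n\nu(p)$ and variance $\|p\|_\nu^2$. Under $\nu'$, it has conditional mean and variance
\[
 n\nu'(p)+(Z-n\nu')(p^\circ)\qquad\text{and}\qquad\|p-p^\circ\|_{\nu'}^2 .
\]
By lemma~\ref{score}, $|n\nu'(p)-n\nu(p)|\le n^{-5}\|p\|_\nu$. So the means differ by at most $k_1^Cn^{-\kappa}\|p\|_\nu$, and the variances by at most $k_1^Cn^{-\kappa}\|p\|_\nu^2$. Now (\ref{gausstv}) completes the proof.

\subsection{The proof of theorem~\ref{forget}}
The singular values of a matrix Brownian motion solve~\cite{Bru,KO}
\begin{equation}\label{sde}
 dx_i=\frac{dB_i}{\sqrt{\beta N}}+\frac1{2N}\Big[\sum_{j\ne i}\Big(\frac1{x_i-x_j}+\frac1{x_i+x_j}\Big)+\frac\ell{x_i}\Big]dt,
 \qquad\ell=|N-n|+1-\frac1\beta,
\end{equation}
with independent real Brownian motions $B_i$. If $\ell=0$, which happens only for real square matrices, we let $x_m$ carry a sign. This does not affect rigidity, since $\gamma_m=s_-=0$ in that case. Equation (\ref{sde}) describes a radial Dunkl process with multiplicities at least $1/2$. It has a unique strong solution, along which $x_i\pm x_j>0$ for $i<j$, and $x_m>0$ if $\ell>0$~\cite{Dem}.

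We drive $x(t)$ and $y(t)$ with the same $B_i$, and put $u=y-x$. Subtracting the equations gives
\begin{equation}\label{energy}
 -\frac d{dt}|u|^2\ge\frac1N\sum_{i<j}\Big[\frac{(u_i-u_j)^2}{(x_i-x_j)(y_i-y_j)}+\frac{(u_i+u_j)^2}{(x_i+x_j)(y_i+y_j)}\Big].
\end{equation}
In particular $|u|$ is nonincreasing, so $|u(t)|\le4n^{1/2-\kappa}$ at all times. We must improve this to a bound well below $n^{-1/2}$. Put $\eta=\tau^3$. Call a time \emph{good} if both $x(t)$ and $y(t)$ are $2$-rigid.

\emph{Smooth statistics of $x$ and $y$ stay together.} For $\zeta\in\C^+$ define
\[
 \chi_\zeta(s)=\frac1{\zeta-s}-\frac1{\zeta+s},\qquad
 L_t(\zeta)=\sum_i\int_{x_i(t)}^{y_i(t)}\chi_\zeta(s)\,ds=\sum_i\log\frac{\zeta^2-x_i(t)^2}{\zeta^2-y_i(t)^2}.
\]
If $\Im\zeta\ge\eta^2$, then $\zeta^2$ has distance at least $\eta^4$ from $[0,\infty)$. Consider $\lambda\mapsto\log(1-\lambda/\zeta^2)$ on a fixed interval $[0,C]$. It is bounded by $C\log n$, and its Chebyshev approximation of degree $k_1\ge\eta^{-5}$ has error at most $\eta^{-C}e^{-1/(C\eta)}$. So (\ref{match}) gives
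\begin{equation}\label{Lstart}
 |L_{-\tau}(\zeta)|\le Cn^{-\kappa/2}\log n\qquad(\Im\zeta\ge\eta^2).
\end{equation}

Let
\[
 G_x(\zeta)=\frac1N\Big[\sum_i\Big(\frac1{\zeta-x_i}+\frac1{\zeta+x_i}\Big)+\frac{|N-n|}\zeta\Big].
\]
By It\^o's formula and symmetrization in $i,j$, the drift of $-\sum_i\log(\zeta^2-x_i^2)$ is
\[
 \frac N4G_x(\zeta)^2-\frac{(N-n)^2}{4N\zeta^2}+\frac{2/\beta-1}{4N}\sum_i\chi_\zeta(x_i)^2 .
\]
Since $\partial_\zeta L=N(G_x-G_y)$, it follows that
\begin{multline}\label{advect}
 dL=-\frac{G_x+G_y}4\,\partial_\zeta L\,dt+\frac{2/\beta-1}{4N}\sum_i\big(\chi_\zeta(y_i)^2-\chi_\zeta(x_i)^2\big)dt\\
 +\frac1{\sqrt{\beta N}}\sum_i\big(\chi_\zeta(y_i)-\chi_\zeta(x_i)\big)dB_i .
\end{multline}
Put $\mathcal A(\theta)=\sup_t\sup_{\Im\zeta\ge\theta}\E|L_t(\zeta)|$, and let $\eta^2\le\theta\le1$. Given a time and a point with $\Im\zeta\ge\theta$, solve the deterministic equation $\dot\zeta=\frac12G_{\gamma(t)}(\zeta)$ backwards from them to time $-\tau$. Since $\Im G_\gamma<0$, the imaginary part stays at least $\theta$. We integrate (\ref{advect}) along this curve.

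The transport term becomes $-\frac14(G_x+G_y-2G_\gamma)\partial_\zeta L$. At good times its coefficient is at most $Cn^{-\kappa}\theta^{-2}$, and Cauchy's estimate gives $\E|\partial_\zeta L|\le2\mathcal A(\theta/2)/\theta$. The other times contribute at most $Cn^{-2}\theta^{-3}$ in mean, by regularity. The second term of (\ref{advect}) is at most $C\theta^{-3}|u|/\sqrt n$. The martingale has quadratic variation at most $C\theta^{-4}\sup_t|u|^2/n$. Together with (\ref{Lstart}), this yields
\[
 \mathcal A(\theta)\le Cn^{-\kappa/2}\log n+Cn^{-\kappa}\theta^{-3}\big(1+\mathcal A(\theta/2)\big).
\]
Here $Cn^{-\kappa}\theta^{-3}\le n^{-\kappa/2}$, because $\varepsilon_1$ is small. We iterate $\lceil6/\kappa\rceil$ times and end with the trivial bound $\mathcal A(\theta)\le Cn/\theta$. This gives $\mathcal A(\eta/2)\le Cn^{-\kappa/2}\log n$. The mean value inequality on discs of radius $\eta/2$ then shows that
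\begin{equation}\label{Lsup}
 \E L_t^*\le C\eta^{-1}n^{-\kappa/2}\log n,\qquad\text{where}\quad L_t^*=\sup_{|s|\le C}|L_t(s+i\eta)| .
\end{equation}

\emph{The rest of $u$ is dissipated.} Put $\bar x=(x+y)/2$ and $\mathsf p(s)=1/(s^2+\eta^2)$. The denominators in (\ref{energy}) are at most $(\bar x_i\mp\bar x_j)^2$, so we may replace their reciprocals by $\mathsf p(\bar x_i\mp\bar x_j)$. Expanding the squares gives
\[
 -\frac d{dt}|u|^2\ge\frac1N\sum_iu_i^2\sum_{j\ne i}\mathsf p(\bar x_i-\bar x_j)
 -\frac1N\sum_iu_i\sum_ju_j\big[\mathsf p(\bar x_i-\bar x_j)-\mathsf p(\bar x_i+\bar x_j)\big].
\]
We have included the terms $j=i$ in the last sum, which only lowers the right hand side.

Let the time be good. By lemma~\ref{geom}, at least $C^{-1}n\eta^{3/2}$ other points $\bar x_j$ lie within $\eta$ of each $\bar x_i$. So the first term is at least $C^{-1}\eta^{-1/2}|u|^2$.

The inner sum in the second term equals $-\eta^{-1}\Im\sum_ju_j\chi_\zeta(\bar x_j)$, with $\Re\zeta=\bar x_i$ and $\Im\zeta=\eta$. By Taylor's formula, $\sum_ju_j\chi_\zeta(\bar x_j)=L_t(\zeta)+O(\eta^{-2}|u|^2)$. The remainder contributes at most $C\eta^{-3}n^{-1/2}|u|^3\le C\eta^{-3}n^{-\kappa}|u|^2$, which the first term absorbs. Hence, at good times,
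\[
 \frac d{dt}|u|\le-\frac{|u|}{C\sqrt\eta}+\frac{C\,L_t^*}{\eta\sqrt n}.
\]
At the other times $|u|$ does not increase, and these times have expected measure at most $2n^{-3}$. Since $\tau/\sqrt\eta=\tau^{-1/2}$, Gronwall's lemma and (\ref{Lsup}) give
\[
 \E|u(-\tau/2)|\le\sqrt n\,e^{-\tau^{-1/2}/C}+C\eta^{-2}n^{-1/2-\kappa/2}\log n+n^{-2}.
\]

\emph{The final smoothing.} Condition on the two vectors at time $-\tau/2$. The vectors at time $0$ are distributed as the singular values of two Gaussian matrices with entry variance $\tau/(2N)$. Their means differ by $|u(-\tau/2)|$ in Hilbert--Schmidt norm. By (\ref{gausstv}),
\[
 \TV\big(\Pi(x,\cdot),\Pi(y,\cdot)\big)\le C\sqrt{N/\tau}\;\E|u(-\tau/2)|\le C\tau^{-7}n^{-\kappa/2}\log n\le n^{-\kappa/4}.
\]
This proves theorem~\ref{forget}, and with it theorem~\ref{main}.

\section{The distance between two spectra, and known expressions for finite rank}\label{distance}
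The quantity $1-\TV(P_\nu,P_{\nu'})$ is the least possible sum of the error probabilities in testing $\nu$ against $\nu'$ from the eigenvalues. Theorem~\ref{main} lets us compute it without evaluating a spherical integral.

\begin{teo}\label{tv}
Under the assumptions of theorem~\ref{main}, uniformly in $\nu,\nu'\in\mathcal C_n$,
\[
 \TV(P_\nu,P_{\nu'})=\operatorname{erf}\Big(\frac{\cD(\nu,\nu')}{2\sqrt2}\Big)+O(n^{-\varepsilon}),
\]
where $\cD$ is given by (\ref{dist}).
\end{teo}

\begin{proof}
Take $k=k_0$. With $q$ as in lemma~\ref{score}, we have
\[
 \big|\|\delta\|_\nu-\|q\|_\nu\big|\le n^{-5},\qquad\big|\|q\|_\nu^2-\cD^2\big|\le n^{-5}(1+\|q\|_\nu).
\]
Hence
\begin{equation}\label{dual}
 \|\delta\|_\nu=\cD(\nu,\nu')+O(n^{-2}).
\end{equation}
By theorem~\ref{main} we may replace $P_\nu$ and $P_{\nu'}$ by the corresponding Gaussian laws.

Suppose first that $\nu$ and $\nu'$ are pilots for a common vector. By lemma~\ref{stab} and (\ref{gausstv}) we may replace $\Sigma_{\nu'}$ by $\Sigma_\nu$. The distance between the two Gaussian laws is then $\operatorname{erf}(\|\delta\|_\nu/(2\sqrt2))$.

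Otherwise, the sets of vectors for which $\nu$ and $\nu'$ are pilots are disjoint. They have probability at least $1-n^{-10}$ under the respective laws, so the distance is $1-O(n^{-10})$. Also $\nu$ is not a pilot for $n\nu'$, so $\|\delta\|_\nu\ge2k$, and the error function is $1-O(n^{-10})$ as well.
\end{proof}

Take $\nu=\delta_a$, the case of white noise, with $K$ below the threshold. Then $\Lambda$ is the disc around $a$ of radius $r=\sigma^2\sqrt c$ in (I), and $r=a\sqrt c$ in (C). So $\varphi(w)=(w-a)/r$. If $\nu'$ has eigenvalues $a+r\theta_i$, then (\ref{dist}) reduces to
\[
 \cD^2=-\frac\beta2\sum_{i,j}\log(1-\theta_i\theta_j).
\]
For a fixed number of nonzero $\theta_i$, this is the limiting variance of the log-likelihood ratio known from~\cite{OMH,JO}. Theorem~\ref{tv} shows that the same expression governs alternatives of any rank, and that for a subcritical null hypothesis other than white noise the disc is replaced by $\Lambda$.

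\section{The limits of the Gaussian description}\label{limits}
We now show that two restrictions in theorem~\ref{main} are necessary in model (I).

\begin{teo}\label{sharp}
Consider model (I) with $c\to c_*\in(0,1]$, and let $b>0$. There is $\varepsilon>0$ such that, in each of the cases
\begin{enumerate}
\item $b<\sigma^2\sqrt{c_*}$ and $k\le\varepsilon\log n$,
\item $b>\sigma^2\sqrt{c_*}$ and $k\le n^\varepsilon$,
\end{enumerate}
there are $n$-point spectra $\nu,\nu'$ in $[0,b]$ with $\TV(P_\nu,P_{\nu'})\to1$, while the total variation distance between their Gaussian laws on $\R^k$ tends to $0$.
\end{teo}

\begin{proof}
We may take $k$ as large as allowed. Put $r=\sigma^2\sqrt c$. For $\delta_0$ we have $D=1-r^2/(w\tilde w)$, so the covariance matrix in the basis $(x/r)^j$ is $\operatorname{diag}(2j/\beta)$. Now consider a spectrum with at most $(k+1)\sqrt n$ nonzero eigenvalues, none larger than $r(1+\frac1{2k})$. By (\ref{D}), its function $D$ differs from this one by $O(k^Cn^{-1/2})$ for $|w|,|\tilde w|\ge r(1+1/k)$. By (\ref{covform}), the covariance matrices then differ by the same order. All spectra below are of this kind, so for the Gaussian laws only the means need to be compared.

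In the first case let $l=k+1$, and let $\mathsf T$ be the Chebyshev polynomial of degree $l$ rescaled to $[0,b]$. Each of $\mathsf T\pm1$ has $l$ roots in $[0,b]$, counted with multiplicity. Form $\nu$ and $\nu'$ by repeating these roots $\lfloor\sqrt n\rfloor$ times and adding zeros. By Newton's identities the first $k$ power sums agree, so the Gaussian means are equal. The $l$-th power sums differ by $4l(b/4)^l\lfloor\sqrt n\rfloor$. By (\ref{dual}) and lemma~\ref{norms}, $\cD\ge C^{-l}\sqrt n-o(1)$, which tends to infinity if $\varepsilon$ is small. Now apply theorem~\ref{tv}.

In the second case let $\theta=n^{-\kappa/10}$, where $\kappa$ belongs to a class containing $\delta_0$. Let $\nu$ and $\nu'$ have a single nonzero eigenvalue $x$, equal to $r$ and $r(1+2\theta)$ respectively. The Gaussian means differ by $O(k\theta)$ in each coordinate of the basis above, so the Gaussian laws merge if $\varepsilon$ is small.

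To separate $P_\nu$ from $P_{\nu'}$, write $M^*M=F+vv^*$, where $v^*$ is the row of $M$ containing the signal. Then $F$ is a rotation invariant Wishart matrix independent of $v$, and $|v|^2=x+\sigma^2+O_P(n^{-1/2})$. Let $w=r(1+\theta)$ and $z=\Phi_{\delta_0}(w)$. This point lies at a distance of order $\theta^2$ to the right of the interval $\cI$ of $\delta_0$. By lemma~\ref{apriori}, interlacing and (\ref{subord}), with probability tending to $1$ we have $\|F\|<z$ and
\[
 \frac1N\Tr(z-F)^{-1}=\frac1{w+\sigma^2}+O(n^{-\kappa}\theta^{-4}).
\]
A quadratic form in a uniformly distributed unit vector has standard deviation $O(N^{-1/2})$ times the norm of the matrix. Therefore
\[
 v^*(z-F)^{-1}v=\frac{x+\sigma^2}{w+\sigma^2}+o_P(\theta).
\]
The matrix $M^*M$ has an eigenvalue above $z$ exactly when the left hand side exceeds $1$. The probability of this tends to $0$ under $\nu$ and to $1$ under $\nu'$.
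\end{proof}

\section{Further work}
Condition (\ref{sub}) forces the continuous part of $\nu_W$ to be supported on one interval. We expect a version of theorem~\ref{main} for several well separated intervals, in which the number of eigenvalues in each interval is observed as well. The curve $\partial\Lambda$ is singular when two intervals merge, and the proof of lemma~\ref{score} breaks down there. It would be interesting to know which experiment replaces the Gaussian one at such a point, and at the outlier threshold.

Gaussian noise was used in an essential way, since a small part of it had to be split off and run as a Brownian motion. We do not know whether the deconvolved moments remain sufficient for the eigenvalues under other smooth noise distributions, or under general bi-unitarily invariant noise, which corresponds to the $R$-diagonal form of (\ref{rd}) in~\cite{RD}. We have also made no attempt to find the best exponent $\varepsilon$.

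\end{document}
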